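# A SHORT PROOF OF THE GUARANTEES FOR PROGRESS-GUIDED CLIENT PARTICIPATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Intelligent Selection of Participants (ISP) chooses the number of clients in a federated round by testing random subsets of a random auxiliary pool. Its main theorem states that all tested estimates are close to the corresponding full-population loss changes. The original proof constructs a Doob martingale for the pool, bounds its increments by a coupling, and treats the Monte Carlo error separately. We replace these steps with one induction on the number of clients, in which the Monte Carlo error is the base case. The only concentration tool is Hoeffding's lemma, and the resulting radius is smaller under the same assumptions. We also derive the companion theorem on reusing a selected count from one integral identity, with a sharp two-sided drift bound.

## 1 INTRODUCTION

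A federated server must decide how many clients to involve in each round. ISP (Skorik et al., 2025; Anonymous, 2026) estimates the loss change produced by each candidate count, accepts the first negative estimate, and keeps that count for several rounds. Two sources of randomness enter the estimates: the choice of an auxiliary pool and the choice of test subsets within it.

The main theorem of Anonymous (2026), which we call the *source paper*, controls both errors for all tested counts at once (Theorem 4.4 there). It is accompanied by a one-round progress bound (Theorem 4.3) and a bound for a block of rounds (Theorem 4.5). Our starting observation is that a uniform pool can be drawn by discarding one random client and then drawing from those who remain. This reduces the whole search to the same search with one client fewer.

### MAIN CONTRIBUTIONS

- **One induction for both errors.** We prove the main theorem with a radius no larger than the original, and strictly smaller whenever the original is positive.
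- **One identity for count reuse.** We compare each training step with the step that the same clients would have taken at the start of the block. The resulting drift bound implies the original one and is attained by a quadratic.

We also prove the one-round bound, so all three main-text theorems are obtained without invoking any lemma of the source paper. Its appendix results under additional assumptions are outside our scope.

## 2 RELATED WORK

**Adaptive client counts.** ISP appears in Skorik et al. (2025). The guarantees studied here are due to the source paper, whose Appendix F contains the only earlier proofs of them that we know. We retain and reprove three of its elementary estimates: the effect of exchanging one client in a subset, the effect of exchanging one client in a pool, and the growth of the distance from the initial model.

**Sampling without replacement.** Martingale methods for finite populations go back to Sen (1970) and Serfling (1974), and the reverse martingale property of U-statistics is classical. The closest argument to ours is Proposition 2.3 of Bardenet & Maillard (2015), which applies Hoeffding's lemma along the reverse martingale of sample means. Our inductive step is their step, applied to averages of a nonlinear function of subsets.

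El-Yaniv & Pechyony (2009, Lemmas 2 and 3) give bounded-difference inequalities for general functions of a random subset. Their Lemma 3 would supply the pool concentration used in the source paper. It rests on encoding the subset by independent variables and applying McDiarmid's inequality, and it leaves the Monte Carlo error to a further argument.

**U-statistics.** Each ISP estimate is an incomplete U-statistic of a finite-population sample. Maurer (2022) treats incomplete U-statistics of independent data, and Ai et al. (2023) give Serfling-type bounds for complete U-statistics. Ai et al. (2026) also use induction on the population size. For a bounded kernel of order $m$ and a sample of size $b$, they obtain effective sample size $b/m$. The ISP theorem needs effective size $b$ for every $m$, which is possible because one client has influence of order $1/m$ on the kernel.

The deletion idea is thus classical. Our contribution is to apply it to the entire two-stage search and to recover the ISP guarantees with no loss in the constants.

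## 3 METHOD

### 3.1 Problem Setup

There are $M\ge2$ clients with differentiable objectives $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1M\sum_i f_i$. The stepsize is $\gamma>0$. We condition throughout on the history before an adaptation round. This fixes the current model $x$ and the pool size $b\le M$, written $\boldsymbol x^\tau$ and $b_{\tau+1/2}$ in the source paper.

For nonempty $C\subseteq[M]$, define

$$
g_y(C)=\frac1{|C|}\sum_{i\in C}\nabla f_i(y),\qquad
\varphi(C)=f\big(x-\gamma g_x(C)\big)-f(x).
$$

The *response* $\Phi(A,m)$ is the average of $\varphi(C)$ over all $m$-subsets $C$ of $A$.

**Search.** ISP draws a uniform $b$-subset $I\subseteq[M]$. For $1\le m<b$, the estimate $\widehat\Phi(I,m)$ averages $\varphi$ over $N\ge1$ uniform $m$-subsets of $I$, independent given $I$. The first count with a negative estimate is *accepted* and returned. If there is none, the search returns $b$. We regard all $b-1$ estimates as drawn, including those the search does not reach. Estimates for different counts may be dependent.

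**Reuse.** The returned count $m$ is used for $\Delta\ge1$ rounds:

$$
x_0=x,\qquad x_{j+1}=x_j-\gamma g_{x_j}(C_j).
$$

Given all earlier draws, $C_j$ is a uniform $m$-subset of $[M]$.

### 3.2 Our methodology

Two questions determine the proofs.

**RQ 1 (Search error).** *Can the pool be analyzed without conditioning on a partly revealed sample?*

Conditioning on a client being *in* the pool changes the law of the test subsets, and the resulting conditional means must be compared by a coupling. Discarding a client $i$ from a population $A$ leaves a problem of the original form, with mean $\Phi(A\setminus\{i\},m)$. These explicit numbers average to $\Phi(A,m)$ and lie close together, so Hoeffding's lemma applies to them directly.

**RQ 2 (Reuse error).** *Can a later round be compared with the initial response directly?*

The subset $C_j$ used in round $j$ satisfies $\mathbb E\varphi(C_j)=\Phi([M],m)$. It therefore suffices to compare two steps taken with this same subset, one from $x_j$ and one from $x$.

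## 4 THEORETICAL ANALYSIS

The assumptions and theorems are numbered to match their counterparts in the source paper. Norms are Euclidean.

**Assumption 4.1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, with $L>0$.

**Assumption 4.2 (Heterogeneity).** There are $\sigma_c,\rho\ge0$ such that, for all $y$,

$$
\frac1M\sum_{i=1}^M\|\nabla f_i(y)-\nabla f(y)\|^2\le\sigma_c^2+\rho\|\nabla f(y)\|^2 .
$$

**Progress in one round.** The second moment of an update is controlled by

$$
V_m=\|\nabla f(x)\|^2+\frac{M-m}{m(M-1)}\big(\sigma_c^2+\rho\|\nabla f(x)\|^2\big).
$$

**Theorem 4.3 (One-round response).** *Under Assumptions 4.1 and 4.2, every $m\in[M]$, including the returned count, satisfies*

$$
\Phi([M],m)\le-\gamma\|\nabla f(x)\|^2+\tfrac12L\gamma^2V_m .
$$

Appendix A.1 gives the standard proof.

**Accuracy of the search.** For the main theorem, put

$$
c=\gamma\Big(\|\nabla f(x)\|+L\gamma\max_i\|\nabla f_i(x)\|\Big)\max_{i,k}\|\nabla f_i(x)-\nabla f_k(x)\|,
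$$

$$
w=\frac{\min\{b,M-b\}}{b^2}+\frac1N .
$$

**Theorem 4.4 (Simultaneous accuracy).** *Let Assumption 4.1 hold, $b\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\big|\widehat\Phi(I,m)-\Phi([M],m)\big|\le\epsilon:=c\sqrt{\frac w2\log\frac{3b}\delta}
\qquad\text{for all }1\le m<b. \tag{1}
$$

The radius in the source paper is

$$
\epsilon_\tau=c\left(\frac{\sqrt{\min\{b,M-b\}}}{b}+\frac1{\sqrt N}\right)\sqrt{\frac12\log\frac{4b}\delta}.
$$

Subadditivity of the square root gives $\epsilon\le\epsilon_\tau$, so (1) implies the original theorem for all parameter values. On the event (1), an accepted count has true response at most $\widehat\Phi(I,m)+\epsilon$, and a rejected count has true response at least $-\epsilon$. Appendix A.2 proves the theorem.

**Progress over a block.**

**Theorem 4.5 (Count reuse).** *Let Assumptions 4.1 and 4.2 hold, and let every $\nabla f_i$ be $L$-Lipschitz. Condition on any outcome of the search, with returned count $m$, and write $h=L\gamma$. For $0\le j<\Delta$,*

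$$
\big|\mathbb E[f(x_{j+1})-f(x_j)]-\Phi([M],m)\big|
\le\gamma\Big(1+\frac h2\Big)\big((1+h)^{2j}-1\big)V_m. \tag{2}
$$

*Consequently,*

$$
\frac{\mathbb E[f(x_\Delta)-f(x)]}{\Delta}
\le\Phi([M],m)+L\gamma^2(\Delta-1)(1+L\gamma)^{2(\Delta-1)}V_m. \tag{3}
$$

On the accuracy event of the source paper, an accepted count satisfies $\Phi([M],m)\le\widehat\Phi(I,m)+\epsilon_\tau$. Substituting this into (3) gives exactly its Theorem 4.5. On the event (1), $\epsilon$ can replace $\epsilon_\tau$. Appendix A.3 contains the proof and shows that equality can hold in (2).

## 5 COMPARISON OF THE PROOFS

Table 1 lists the steps that change. The induction produces the sum $\sum_{j=b}^{M-1}j^{-2}$ where the original radius has $\min\{b,M-b\}/b^2$. The only added work is a short numerical comparison of the two, needed solely to match the original form of the radius.

Table 1: Steps in the source paper and their replacements.

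| Task | Source paper | This note |
|---|---|---|
| Pool error | Doob martingale of an ordered sample of the pool or its complement (Lemma F.3) | Delete one client and apply Hoeffding's lemma |
| Martingale increments | Coupling of the completions of two partial samples | Not needed |
| Monte Carlo error | Second lemma and second failure event (Lemma F.4) | Base case of the induction |
| Reuse drift | Continuity bound for the response from two segment estimates and an extra independent subset (Theorem F.7) | One integral identity for the actual subset |

## 6 CONCLUSION

The accuracy theorem for ISP follows from Hoeffding's lemma by induction on the number of clients. The reuse theorem follows by comparing two steps taken with the same clients. Both proofs keep the original assumptions and give bounds at least as strong as the original ones.

## APPENDIX

## A PROOFS

We use one external result, **Hoeffding's lemma** (Hoeffding, 1963): if a random variable $Y$ takes values in an interval of length $\ell$, then

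$$
\mathbb Ee^{\lambda Y}\le\exp\big(\lambda\mathbb EY+\lambda^2\ell^2/8\big)\qquad\text{for all }\lambda\in\mathbb R. \tag{4}
$$

Every random variable below takes finitely many values, so all expectations are finite sums.

### A.1 One-round progress

*Proof of Theorem 4.3.* We begin with the classical finite-population variance calculation. Put $d_i=\nabla f_i(x)-\nabla f(x)$. Let $\sigma^2$ be the average of $\|d_i\|^2$, and let $\kappa$ be the average of $\langle d_i,d_k\rangle$ over $i\ne k$. For a uniform $m$-subset $C$, symmetry gives

$$
\mathbb E\Big\|\sum_{i\in C}d_i\Big\|^2=m\sigma^2+m(m-1)\kappa .
$$

The left side vanishes at $m=M$, so $\kappa=-\sigma^2/(M-1)$. Since $\mathbb Eg_x(C)=\nabla f(x)$,

$$
\mathbb E\|g_x(C)\|^2=\|\nabla f(x)\|^2+\frac{M-m}{m(M-1)}\sigma^2\le V_m. \tag{5}
$$

Now take expectations in the smoothness inequality
$\varphi(C)\le-\gamma\langle\nabla f(x),g_x(C)\rangle+\frac12L\gamma^2\|g_x(C)\|^2$. ∎

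### A.2 Accuracy of the search

*Proof of Theorem 4.4.* Fix $m<b$ and omit it from the notation. All points $x-\gamma g_x(C)$ lie in the ball of radius $\gamma\max_i\|\nabla f_i(x)\|$ around $x$. On this ball, $\|\nabla f\|\le\|\nabla f(x)\|+L\gamma\max_i\|\nabla f_i(x)\|$. Hence exchanging one member of an $m$-set changes $\varphi$ by at most $c/m$.

If $c=0$, the estimate is exact. Otherwise divide $\varphi$, $\Phi$ and $\widehat\Phi$ by $c$. One exchange now changes $\varphi$ by at most $1/m$. Any two $m$-sets are at most $m$ exchanges apart, so the values of $\varphi$ on $m$-sets lie in an interval $J$ of length $1$.

**Induction on the population.** Let $\mathbb E_A$ denote expectation when the pool is a uniform $b$-subset of $A\subseteq[M]$. We claim that for $|A|=k\ge b$ and all $\lambda\in\mathbb R$,

$$
\mathbb E_Ae^{\lambda\widehat\Phi}\le\exp\big(\lambda\Phi(A)+\lambda^2v_k/8\big),
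\qquad v_k=\frac1N+\sum_{j=b}^{k-1}\frac1{j^2}. \tag{6}
$$

If $k=b$, the pool is $A$. Then $\widehat\Phi$ has mean $\Phi(A)$ and is a sum of $N$ independent terms, each in an interval of length $1/N$. Thus (4) gives (6).

Now let $|A|=k+1$, and choose $i\in A$ uniformly. By symmetry, a uniform subset of $A\setminus\{i\}$ of a given size is a uniform subset of $A$ of that size. For sizes $b$ and $m$, this says that

$$
\mathbb E_A=\mathbb E_i\,\mathbb E_{A\setminus\{i\}},\qquad
\Phi(A)=\mathbb E_i\,\Phi(A\setminus\{i\}).
$$

For $i'\ne i$, replacing $i'$ by $i$ maps the $m$-subsets of $A\setminus\{i\}$ bijectively to those of $A\setminus\{i'\}$. It alters only the fraction $m/k$ that contain $i'$. The numbers $\Phi(A\setminus\{i\})$ therefore differ from one another by at most $(m/k)(1/m)=1/k$. By the induction hypothesis and (4),

$$
\mathbb E_Ae^{\lambda\widehat\Phi}
\le e^{\lambda^2v_k/8}\,\mathbb E_ie^{\lambda\Phi(A\setminus\{i\})}
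\le\exp\big(\lambda\Phi(A)+\lambda^2(v_k+k^{-2})/8\big).
$$

This proves (6).

Take $A=[M]$, $Z=\widehat\Phi-\Phi([M])$ and $t>0$. Markov's inequality with $\lambda=\pm4t/v_M$ gives

$$
\max\{\mathbb P(Z>t),\,\mathbb P(Z<-t)\}\le e^{-2t^2/v_M}. \tag{7}
$$

**Matching the radius.** We check that $1/v_M\ge1/w-1/2$. If $b\ge M/2$, then $v_M\le w$ by bounding each $j^{-2}$ by $b^{-2}$. Otherwise $w=\frac1N+\frac1b$. Summing $j^{-2}\le\frac1{j-1/2}-\frac1{j+1/2}$ gives $v_M\le w':=\frac1N+\frac1{b-1/2}$, and

$$
\frac1w-\frac1{w'}=\frac{w'-w}{ww'}\le b\big(b-\tfrac12\big)(w'-w)=\frac12 .
$$

Each tail in (7) is therefore at most $e^{t^2}e^{-2t^2/w}$. Both $\widehat\Phi$ and the constant $\Phi([M])$ lie in $J$. So at most one tail is nonzero when $t\ge1/2$, and neither is when $t\ge1$. For every $t>0$, it follows that

$$
\mathbb P(|Z|>t)\le\max\{2e^{1/4},e\}\,e^{-2t^2/w}\le3e^{-2t^2/w}.
$$

At $t=\epsilon/c$, the right side equals $\delta/b$. A union bound over $m<b$ proves (1). ∎

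### A.3 Reusing the count

*Proof of Theorem 4.5.* Write $\|Y\|_*=(\mathbb E\|Y\|^2)^{1/2}$ and set

$$
g_j=g_{x_j}(C_j),\qquad u_j=g_x(C_j),\qquad S=\sqrt{V_m},\qquad r_j=L\|x_j-x\|_* .
$$

Since $C_j$ is uniform, $\mathbb E\varphi(C_j)=\Phi([M],m)$, and (5) gives $\|u_j\|_*\le S$. Smoothness of the $f_i$ gives $\|g_j-u_j\|_*\le r_j$, hence $\|g_j\|_*\le S+r_j$. Thus $r_{j+1}\le r_j+h(S+r_j)$. As $r_0=0$,

$$
S+r_j\le(1+h)^jS. \tag{8}
$$

For $s\in[0,1]$, let $p_s=\nabla f(x-s\gamma u_j)$ and $q_s=\nabla f(x_j-s\gamma g_j)$. Smoothness and $\|\nabla f(x)\|\le S$ give

$$
\|p_s\|_*\le(1+sh)S,\qquad\|p_s-q_s\|_*\le(1+sh)r_j .
$$

The fundamental theorem of calculus along the two steps yields

$$
f(x_{j+1})-f(x_j)-\varphi(C_j)
=\gamma\int_0^1\big(\langle p_s,u_j-g_j\rangle+\langle p_s-q_s,g_j\rangle\big)\,ds .
$$

By Cauchy–Schwarz, the expectation of the right side has absolute value at most

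$$
\gamma\Big(1+\frac h2\Big)\big(Sr_j+r_j(S+r_j)\big)
=\gamma\Big(1+\frac h2\Big)\big((S+r_j)^2-S^2\big).
$$

Together with (8), this proves (2).

Finally, $(1+h)^{2j}-1\le2jh(1+h)^{2j-1}$. For $j<\Delta$, the right side of (2) is therefore at most $2jL\gamma^2(1+h)^{2(\Delta-1)}V_m$. Average over $j=0,\dots,\Delta-1$. The loss changes telescope and $2j$ averages to $\Delta-1$, which gives (3). ∎

**Example A.1 (Equality in the drift bound).** Take $d=1$, $f_i(y)=-Ly^2/2$ for all $i$, and $\sigma_c=\rho=0$. Then $x_j=(1+h)^jx$, $V_m=L^2x^2$, and

$$
f(x_{j+1})-f(x_j)=-\gamma\Big(1+\frac h2\Big)(1+h)^{2j}V_m .
$$

The value at $j=0$ is $\Phi([M],m)$, so the two-sided bound (2) holds with equality for every $j$ and every stepsize.
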